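# A Tight Separation between PAC-Bayesian and Shtarkov Complexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grünwald and Mehta (2017) bound excess risk by a complexity that specializes both to the PAC-Bayesian term KL(posterior ‖ prior) and to a log-Shtarkov integral. For classes of polynomial entropy they obtain optimal rates from the second specialization only. We determine, up to constant factors, the best worst-case rate that the first can give when the estimator, the prior and the learning rate are all optimized. Let $\rho\in(0,1)$ be the entropy exponent. For classification with any Bernstein exponent $\beta<1$, fixed priors lose a polynomial factor. Priors that depend on the true distribution show a phase transition: they lose nothing if $\rho<1/2$, a factor $\log^{3/4}n$ if $\rho=1/2$, and an explicit polynomial factor if $\rho>1/2$. These lower bounds extend to ghost-sample priors and conditional mutual information. For general bounded losses the same transition occurs even when $\beta=1$.

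## 1. Introduction

We answer four questions raised by the unified excess risk bound of Grünwald and Mehta (2017), henceforth GM:

- **(A)** We prove that its Shtarkov branch cannot be replaced by its PAC-Bayesian branch. For $\rho\ge1/2$, no estimator and no prior make the KL bound rate-optimal.
- **(B)** We show that for $\rho<1/2$ the replacement is possible.
- **(C)** We find the exact rate of the best KL bound in every regime.
- **(D)** We show that ghost samples and per-example information measures do not remove the obstruction.

Table 1 collects the rates. Here $\gamma_n=n^{-1/(2-\beta+\beta\rho)}$ is the minimax rate and, for classification, $D=\gamma_n^{-(1-\beta)}$. A prior is *localized* if it may depend on the true distribution.

| Complexity term | Classification, $\beta<1$ | Classification, $\beta=0$ | General loss, $\beta=1$ |
|---|---|---|---|
| Log-Shtarkov (GM) | $\gamma_n$ | $n^{-1/2}$ | $n^{-1/(1+\rho)}$ |
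| KL, fixed prior | $\gamma_nD^{\rho/(2+\rho)}$ | $n^{-1/(2+\rho)}$ | $n^{-1/(1+2\rho)}$ |
| KL, localized, $\rho<1/2$ | $\gamma_n$ | $n^{-1/2}$ | $n^{-1/(1+\rho)}$ |
| KL, localized, $\rho=1/2$ | $\gamma_n\log^{3/4}n$ | $n^{-1/2}\log^{3/4}n$ | $n^{-2/3}\log n$ |
| KL, localized, $\rho>1/2$ | $\gamma_nD^{(2\rho-1)/(2\rho+3)}$ | $n^{-2/(3+2\rho)}$ | $n^{-2/(1+4\rho)}$ |

*Table 1: Each KL entry is an upper bound for every class under consideration and a lower bound for an explicit class (Theorem 5).*

**Problem A: Is the Shtarkov complexity needed?** GM motivate their complexity by an observation of Audibert (2004, 2009): the usual KL bounds give the wrong rates for large classes. This observation concerns particular priors and posteriors. Localization (Catoni, 2007) shrinks the expected KL term to the mutual information between sample and output, and an estimator can be designed to keep that information small. Theorem 1 shows that for $\rho\ge1/2$ no such design succeeds.

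**Problem B: Optimal rates from a single KL term.** The PAC-Bayesian bounds of Audibert and Bousquet (2007) reach optimal rates by summing KL terms over many scales. Theorem 4 moves the scales into the estimator, which descends a tree of partitions with a different temperature at each level. For $\rho<1/2$ the ordinary bound, with one KL term and one learning rate, is rate-optimal for this estimator.

**Problem C: Exact rates.** Theorems 1 and 4 give matching tradeoffs between accuracy and information. Balancing the tradeoff yields Table 1.

**Problem D: Stronger priors.** Earlier impossibility results for PAC-Bayesian classification bounds (Livni and Moran, 2020) disappear once the prior may see a ghost sample (Grünwald et al., 2021). Ours does not. It also holds when only the two losses on a single training–ghost pair are counted as information (Proposition 8).

**Additional Features and Limitations.** The lower bound holds in probability, so data-dependent learning rates do not help. Our hard classification class contains every classifier, so improper learning does not help there either. On the other hand, our estimator needs to know $\beta$, $\rho$ and suitable partitions of the class, and we make no claim about computation. We do not treat priors fitted to part of the training sample, since these include plain holdout bounds.

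**Contents.** Section 2 defines the bounds and two examples. Section 3 gives the lower bound, and Section 4 the matching estimator and the rates. Section 5 gives applications, and Section 6 discusses related work. The longer proofs are in the appendix.

## 2. The PAC-Bayesian Rate of a Class

### 2.1 Preliminaries

The sample $Z^n$ is i.i.d. from $P$, and each $f\in\mathcal F$ has loss $\ell_f(z)\in[0,1]$. An estimator $\hat\Pi$ maps samples to distributions on $\mathcal F$. All functions that occur are assumed measurable. With $f^*$ a risk minimizer in $\mathcal F$ and $R_f=\ell_f-\ell_{f^*}$, put

$$\mathcal E(f)=\mathsf E R_f(Z),\qquad \hat{\mathcal E}(f)=\frac1n\sum_{i=1}^nR_f(Z_i),\qquad V(f)=\mathsf E R_f(Z)^2 .$$

An argument $\hat\Pi$ means an average over $f\sim\hat\Pi$. We write $I(\hat\Pi)$ for the mutual information between $Z^n$ and $f\sim\hat\Pi$. Following GM, $U\trianglelefteq_\eta U'$ means $\mathsf E e^{\eta(U-U')}\le1$.

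Fix $\rho\in(0,1)$. We assume that for each $\delta\in(0,1]$, $\mathcal F$ has a partition into at most $\exp(A\delta^{-\rho})$ cells. Each cell $G$ has an *envelope* $\Delta_G\ge\sup_{f,g\in G}|\ell_f-\ell_g|$, and we consider two cases.

- **(C) Classification, $q=1$.** The loss is 0/1-loss and the covariate has a known law $\mu$. Each $\Delta_G$ is the indicator of a set of covariates of $\mu$-measure at most $\delta$. This follows from GM's condition of polynomial $L_1$ entropy with bracketing.
- **(S) General losses, $q=2$.** Each $\Delta_G$ is the constant $\sqrt\delta$. This is sup-norm entropy of order $\varepsilon^{-2\rho}$, which implies GM's condition of polynomial empirical entropy.

In both cases $\mathsf E\Delta_G^2\le\delta$ and $\mathsf E\Delta_G\le\delta^{1/q}$.

Fix $B\ge1$ and $\beta\in[0,1]$ with $\beta<q$. Let $\mathcal P$ consist of all $P$, with marginal $\mu$ in case (C), for which $f^*$ exists and the Bernstein condition holds:

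$$V(f)\le B\,\mathcal E(f)^\beta\quad\text{for all }f\in\mathcal F. \tag{1}$$

The constants in $\lesssim$ and $\asymp$ depend only on $A,B,\beta,\rho$. Besides $\gamma_n$ we use the $n$-dependent quantities

$$u=\gamma_n^\beta,\qquad \eta_n=\gamma_n^{1-\beta},\qquad H=u^{-\rho},\qquad D=u/\gamma_n^q .$$

Then $D$ is a positive power of $n$, and

$$\eta_nu=\gamma_n,\qquad n\gamma_n^2=u^{1-\rho},\qquad H=n\eta_n\gamma_n=n\eta_n^2u. \tag{2}$$

GM (Section 4.3) show that the log-Shtarkov integral at a learning rate of order $\eta_n$ is $O(H)$. This gives them the rate $H/(n\eta_n)=\gamma_n$, so $H$ is the size that a KL term has to match.

### 2.2 The bound and its priors

For a prior $\Pi$ and $\eta\in(0,1]$ define

$$\mathrm{PB}_\eta=\hat{\mathcal E}(\hat\Pi)+\eta V(\hat\Pi)+\frac{\mathrm{KL}(\hat\Pi\,\|\,\Pi)}{n\eta}.$$

The Donsker–Varadhan inequality, together with $e^t\le1+t+t^2$ for $|t|\le1$, gives the standard bound (see Zhang, 2006)

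$$\mathcal E(\hat\Pi)\trianglelefteq_{n\eta}\mathrm{PB}_\eta . \tag{3}$$

Up to scaling the loss, the KL bound of GM (Section 3) is $3[\hat{\mathcal E}+\mathrm{KL}/(n\eta)]+4\gamma$, for a free parameter $\gamma>0$ and some $\eta\le\min\{1,\gamma^{1-\beta}/(2B)\}$. For such $\eta$, (1) gives $\eta V\le(\gamma+\mathcal E)/2$. Then (3) gives $\mathsf E\,\mathrm{PB}_\eta\le2\,\mathsf E[\hat{\mathcal E}+\mathrm{KL}/(n\eta)]+\gamma$. Lower bounds on $\mathsf E\,\mathrm{PB}_\eta$ therefore apply to their bound as well.

A *fixed* prior depends on neither $P$ nor the data. A *localized* prior may depend on $P$. The best one in expectation is $\Pi=\mathsf E\hat\Pi$, for which $\mathsf E\,\mathrm{KL}=I(\hat\Pi)$. A *ghost* prior may depend on $P$ and on the unordered pairs $\{Z_i,Z_i'\}$, where $Z'^n$ is an independent copy of the sample. The best ghost prior gives the conditional mutual information (CMI). Our objects of study are

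$$\mathsf{PB}^{\rm fix}_n=\inf_{\hat\Pi,\Pi}\ \sup_{P\in\mathcal P}\ \inf_\eta\ \mathsf E\,\mathrm{PB}_\eta,\qquad \mathsf{PB}^{\rm loc}_n=\inf_{\hat\Pi}\ \sup_{P\in\mathcal P}\ \inf_{\Pi,\eta}\ \mathsf E\,\mathrm{PB}_\eta .$$

We will see that excess risk of order $r\gamma_n$, for $r\ge1$, costs a KL term of order $H\psi(r)$ whenever $\psi(r)$ is large, where

$$\psi^{\rm fix}(r)=(D/r^q)^\rho,\qquad \psi^{\rm loc}(r)=\frac1{r^2}\cdot\begin{cases}1&\rho<1/2,\\ \log^3D&\rho=1/2,\\ (D/r^q)^{2\rho-1}&\rho>1/2.\end{cases}$$

### 2.3 Two examples

In both examples $\mathcal F$ is the set of all maps $\mathbb N\to\{\pm1\}$, and labels are $\pm1$.

**Example C.** Take 0/1-loss and $\mu(\{j\})\propto j^{-1-1/\rho}$. Partitioning by the values on $j\le\lceil\delta^{-\rho}\rceil$ verifies (C) with $A=2$.

**Example S.** A data point is a list $(X^{(k)},Y^{(k)})_{k\ge0}$ of labelled items with $2^k\le X^{(k)}<2^{k+1}$. The loss is

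$$\ell_f(z)=(1-2^{-1/(2\rho)})\sum_{k\ge0}2^{-k/(2\rho)}\,\mathbf 1\{f(x^{(k)})\ne y^{(k)}\}.$$

Partition by the values on $j<2^k$, where $2^k$ is the least power of two that is at least $\delta^{-\rho}$. This verifies (S) with $A=2$. In our hard distributions the entries of the list are independent and each $X^{(k)}$ is uniform.

In either example, let $p_j$ be the probability that item $j$ occurs in a data point, and let $s_j\le1$ be the cost of misclassifying it. Then

$$p_j\asymp j^{-1-\frac{2-q}{q\rho}},\qquad m_j:=p_js_j\asymp j^{-1-\frac1{q\rho}},\qquad v_j:=p_js_j^2\asymp j^{-1-\frac1\rho}. \tag{4}$$

## 3. First Main Result: Accurate Estimators Have Large KL Complexity

**Theorem 1.** *Consider either example with $B\ge3$, and let $\bullet\in\{\mathrm{fix},\mathrm{loc}\}$. There are constants $c>0$ and $\psi_0>1$ with the following property. Whenever $r\ge1$ and $\psi^\bullet(r)\ge\psi_0$, there is a random $P\in\mathcal P$ such that, for every estimator and every prior of type $\bullet$:*

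*(i) with probability at least $0.98$,*

$$\mathcal E(\hat\Pi)\ge c\,r\gamma_n\qquad\text{or}\qquad \mathrm{KL}(\hat\Pi\,\|\,\Pi)\ge c\,H\psi^\bullet(r);$$

*(ii) with probability at least $2/7$, $V(\hat\Pi)\ge c\,u$.*

*Probabilities are over $P$ and the data. In Example C, the statement for $\bullet=\mathrm{loc}$ also holds for ghost priors.*

The proof is in Appendix A.2. For localized priors it has three steps.

**First step: an exponential fingerprinting inequality.** A localized prior already knows $P$, so counting the possible values of $f^*$ gives nothing. Instead we show that a posterior correlated with the label means must also be correlated with the label noise. This is the fingerprinting idea of Bun et al. (2014), with the Beta distributions of Steinke and Ullman (2017). We need a weighted version that holds in exponential moment.

Let $(C_j)_{j\in J}$ be finitely many disjoint sets of covariates, and fix $a_j\ge1$ and $m_j>0$. Draw $\theta_j\in[-1,1]$ independently, with density proportional to $(1-\theta_j^2)^{a_j-1}$. Given $\theta$, draw independent labelled observations $(X_i,Y_i)$ and independent ghost copies $(X_i',Y_i')$. Labels have conditional mean $\theta_j$ on $C_j$, and nothing else about their law depends on $\theta$. The observations need not be identically distributed, but only finitely many of them can fall in $\bigcup_jC_j$.

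Let $N_j$ and $N_j'$ count the observations and ghost copies in $C_j$. Attach numbers $f_j\in[-1,1]$ to each $f\in\mathcal F$, and put

$$t_j=\mathsf E_{f\sim\hat\Pi}f_j,\quad T=\sum_jm_jt_j\theta_j,\quad \omega_j=\frac{m_j}{2a_j},\quad \hat W=\sum_j\omega_j^2(N_j+N_j'+2a_j).$$

**Lemma 2.** *Let $\hat\Pi$ depend only on the observations, and let $\Pi$ depend only on $\theta$ and the unordered observation–ghost pairs. Then for every $\lambda>0$,*

$$\lambda T\ \trianglelefteq_{1/2}\ \mathrm{KL}(\hat\Pi\,\|\,\Pi)+5\lambda^2\hat W .$$

**Second step: choosing the scales.** For $\rho>1/2$ we apply the lemma to the rarest items that still affect the risk at order $r\gamma_n$. For $\rho=1/2$ we use logarithmically many scales at once, with different $a_j$.

**Third step: restoring the Bernstein condition.** Label means close to zero can violate (1), so we push them away from zero. This moves the joint law by only $O(H)$ in KL divergence. Lemma 2 gives failure probability $e^{-\Omega(H\psi^{\rm loc}(r))}$, which is small enough to survive the change.

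## 4. A Matching Estimator and the Rates It Implies

### 4.1 The estimator

Let $\delta_k=2^{-k}u$. Taking common refinements gives nested partitions $\mathcal A_0,\mathcal A_1,\dots$ of $\mathcal F$ with $\log|\mathcal A_k|\lesssim\delta_k^{-\rho}$. The cells of $\mathcal A_k$ have envelopes at scale $\delta_k$. Fix a representative $g_G$ in each cell $G$, and let $L(G)=\inf_{f\in G}\sum_i\ell_f(Z_i)$.

Given $1\le r\le D^{1/q}$, put $\gamma=r\gamma_n$ and let $K\ge0$ be the least integer with $\delta_K\le\gamma^q$. Define

$$w_k=2^{k(2\rho-1)/3},\qquad \Sigma=\sum_{k=1}^Kw_k,\qquad \lambda_0=\eta_n,\qquad \lambda_k=\frac{\delta_k^{-\rho}\,\Sigma}{n\gamma w_k}\quad(k\ge1).$$

Start from $G_{-1}=\mathcal F$. For $k=0,\dots,K$, draw a cell $G_k\in\mathcal A_k$ inside $G_{k-1}$ with probability proportional to $e^{-\lambda_kL(G_k)}$. Output $g_{G_K}$.

The analysis uses the following known consequence of chaining (see GM, Section 4). We prove it in Appendix A.3 for completeness.

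**Lemma 3.** *For every $P\in\mathcal P$, the variable $\xi=\sup_f\{\mathcal E(f)-2\hat{\mathcal E}(f)\}\ge0$ satisfies $\mathsf E\xi\lesssim\gamma_n$.*

**Theorem 4.** *Under (C) or (S), this estimator satisfies, for all $P\in\mathcal P$,*

$$\mathsf E\hat{\mathcal E}(\hat\Pi)\lesssim r\gamma_n,\quad \mathsf E\mathcal E(\hat\Pi)\lesssim r\gamma_n,\quad \mathsf EV(\hat\Pi)\lesssim u,\quad I(\hat\Pi)\lesssim H\,(1+\psi^{\rm loc}(r)).$$

*Moreover, $\mathrm{KL}(\hat\Pi\,\|\,\Pi)\lesssim H\psi^{\rm fix}(r)$ for the uniform prior on $\{g_G:G\in\mathcal A_K\}$.*

The proof is in Appendix A.4.

### 4.2 The exact rates

For $\bullet\in\{\mathrm{fix},\mathrm{loc}\}$, let $r_n^\bullet$ be the least $r\ge1$ with

$$\psi^\bullet(r)\le\min\{r^2,\ r/\eta_n\}. \tag{5}$$

For large $n$ we have $r_n^\bullet\le D^{1/q}$. In case (C), $1/\eta_n=D$, so the minimum in (5) is $r^2$. When $\beta=1$ it is $r$. Solving (5) and multiplying by $\gamma_n$ gives the KL entries of Table 1.

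**Theorem 5.** *For all large $n$, every class satisfying (C) or (S) has $\mathsf{PB}_n^\bullet\lesssim r_n^\bullet\gamma_n$. Examples C and S with $B\ge3$ have $\mathsf{PB}_n^\bullet\asymp r_n^\bullet\gamma_n$.*

**Proof.** Write $r=r_n^\bullet$ and $\psi=\psi^\bullet(r)$. For the upper bound use Theorem 4 with $\eta=\min\{1,r\eta_n\}$. By (2) and (5),

$$\mathsf E\,\mathrm{PB}_\eta\lesssim r\gamma_n+\gamma_n\frac{1+\psi}{\min\{r,1/\eta_n\}}\lesssim r\gamma_n .$$

If $\bullet=\mathrm{loc}$ and $\rho<1/2$, then $r=1$. The lower bound then follows from (3) and the minimax bound (9) in Appendix A.2.

In all other cases $r\to\infty$ and (5) is an equality, so $\psi\to\infty$. Take $P$ from Theorem 1. By Lemma 3 and Markov's inequality, $\xi\le C\gamma_n$ with probability at least $0.99$. This event, (i) and (ii) hold together with probability at least $2/7-0.03>1/4$.

On their intersection, the first alternative in (i) gives $\hat{\mathcal E}(\hat\Pi)\ge(cr-C)\gamma_n/2$. The second gives, for every $\eta\in(0,1]$,

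$$\mathrm{PB}_\eta+\frac{C\gamma_n}2\ \ge\ c\gamma_n\Big(\frac{\eta}{\eta_n}+\frac{\eta_n\psi}{\eta}\Big)\ \ge\ c\gamma_n\max\{\sqrt\psi,\eta_n\psi\}=c\,r\gamma_n .$$

Thus $\inf_\eta\mathrm{PB}_\eta\gtrsim r\gamma_n$ with probability at least $1/4$. We always have $\mathrm{PB}_\eta\ge-\xi/2$, so Lemma 3 gives $\mathsf E\inf_\eta\mathrm{PB}_\eta\gtrsim r\gamma_n$. This holds on average over $P$, and hence for some $P$. ∎

The argument for $r\to\infty$ is unaffected by positive constants in front of the three terms of $\mathrm{PB}_\eta$. In Example C it also covers ghost priors.

## 5. Applications

### 5.1 Information versus the Shtarkov integral

**Corollary 6.** *Let $\rho\ge1/2$ and $B\ge3$. In both examples, consider estimators with worst-case expected excess risk $O(\gamma_n)$. Their smallest possible worst-case mutual information has order $H\log^3n$ if $\rho=1/2$, and $HD^{2\rho-1}$ if $\rho>1/2$. In Example C the same holds for CMI.*

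**Proof.** For the upper bound use Theorem 4 with $r=1$; CMI is at most the mutual information. For the lower bound use Theorem 1(i) with a large constant $r$. By Markov's inequality the first alternative then has probability at most $1/2$. ∎

For instance, take classification with $\beta=0$ and $\rho>1/2$. The Shtarkov integral at learning rate $n^{-1/2}$ stays bounded. Yet every rate-optimal estimator retains at least order $n^{\rho-1/2}$ nats about its sample, for some $P$.

### 5.2 Smooth decision boundaries

Let $\mu$ be uniform on $[0,1]^{m+1}$. Let $\mathcal F$ consist of the classifiers that are positive below the graph of a function in a Hölder ball of smoothness $s>m$ around the constant $1/2$. These *boundary fragments* satisfy (C) with $\rho=m/s$ (Mammen and Tsybakov, 1999).

**Corollary 7.** *For boundary fragments with $B\ge3$ and $\beta<1$, we have $\mathsf{PB}_n^{\rm fix}\asymp r_n^{\rm fix}\gamma_n$. If $s\ne2m$, then also $\mathsf{PB}_n^{\rm loc}\asymp r_n^{\rm loc}\gamma_n$. The constants may depend on the Hölder ball.*

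Localized KL bounds are thus optimal for $s>2m$ and polynomially suboptimal for $m<s<2m$.

**Proof.** In these cases Appendix A.2 randomizes at most two blocks of items, each of the form $(d,2d]$. Give each block one half of $[0,1]^m$, and place $d$ disjoint cubes of side $w\asymp d^{-1/m}$ there. On each cube put a smooth bump of height a small constant times $w^s$, resting on the level $1/2$.

Let $C_j$ be the region between that level and bump $j$. Its measure has order $d^{-1-1/\rho}$, as in (4). Every subset of the bumps defines a member of $\mathcal F$. Outside these regions, label points without noise according to the flat boundary. The proofs of Theorems 1 and 5 now apply with item $j$ replaced by $C_j$, and with $f_j$ the average of $f$ over $C_j$. ∎

### 5.3 Per-example information

Write the $i$th training–ghost pair in random order as $(Z_i^+,Z_i^-)$, and let the sign $\epsilon_i$ indicate the training point. For $f\sim\hat\Pi$ put

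$$I_i=I\big(\ell_f(Z_i^+),\ell_f(Z_i^-)\,;\,\epsilon_i\ \big|\ Z_i^+,Z_i^-\big).$$

Per-example bounds (Bu et al., 2020; Harutyunyan et al., 2021) replace $\sqrt{I(\hat\Pi)/n}$ by smaller averages, each of which is at least $\frac1n\sum_i\sqrt{I_i}$.

**Proposition 8.** *In Example C with $B\ge3$ there are constants $c,\psi_0>0$ such that, if $r\ge1$ and $\psi^{\rm loc}(r)\ge\psi_0$, every estimator with $\sup_{P}\mathsf E\mathcal E(\hat\Pi)\le c\,r\gamma_n$ satisfies*

$$\sup_{P\in\mathcal P}\ \frac1n\sum_{i=1}^n\sqrt{I_i}\ \gtrsim\ \sqrt{H\psi^{\rm loc}(r)/n}.$$

### 5.4 Why the threshold is 1/2

**Proposition 9.** *Let $\mu=(p_j)$ be any distribution on $\mathbb N$, let $\mathcal F$ contain all classifiers, and allow all label distributions. Estimators with worst-case expected excess risk $O(n^{-1/2})$ and worst-case mutual information $O(1)$ exist if and only if $\sum_jp_j^{1/3}<\infty$.*

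By the Borisov–Durst theorem (see Dudley, 1999), this class is Donsker if and only if $\sum_jp_j^{1/2}<\infty$. For $p_j\propto j^{-1-1/\rho}$, the Donsker condition reads $\rho<1$, whereas the condition of Proposition 9 reads $\rho<1/2$. Both propositions are proved in Appendix A.5.

## 6. Discussion and Future Work

The closest lower bounds for classification are those of Bassily et al. (2018) and Livni and Moran (2020). They concern thresholds under an unknown marginal, where ghost samples remove the obstruction (Steinke and Zakynthinou, 2020; Grünwald et al., 2021). See Hanneke and Wang (2026) for recent work on VC classes. The obstruction found here comes from label noise on rare items. It persists with a known marginal and with ghost samples.

Fingerprinting was used to bound information from below in stochastic convex optimization by Livni (2023) and Attias et al. (2024). Voitovych et al. (2025) and Yueksel (2026) develop it further, and our first step belongs to this line of work. What we add is the treatment of a fixed class of polynomial entropy, the Bernstein constraint, the weighting across scales, and matching upper bounds.

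Each step of our estimator is an exponential mechanism (McSherry and Talwar, 2007). Multilevel Gibbs posteriors were introduced by Asadi and Abbe (2020), who analyze them through the chained information bounds of Asadi et al. (2018). We instead tune the temperatures to minimize the unchained information. We control that quantity by the leave-one-out method of Raginsky et al. (2016) and Feldman and Steinke (2018).

We do not know whether an ordinary generalized Bayesian posterior with a suitable prior attains $\mathsf{PB}_n^{\rm loc}$, or whether one estimator can do so for all $\beta$ at once. The case $s=2m$ for boundary fragments also remains open.

## Glossary

| Symbol | Meaning |
|---|---|
| $\mathcal E,\ \hat{\mathcal E},\ V$ | Excess risk, empirical excess risk, second moment of the excess loss |
| $q$ | $1$ for classification, $2$ for general losses |
| $\gamma_n,\ \eta_n,\ u$ | Minimax rate, and the corresponding learning rate and second moment |
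| $H$ | Order of GM's bound on the log-Shtarkov integral |
| $D$ | Ratio $u/\gamma_n^q$ of the coarsest to the finest relevant scale |
| $H\psi(r)$ | KL cost of excess risk $r\gamma_n$ |

## Appendix A

### A.1 Proof of Lemma 2

Let $S_j$ and $S_j'$ be the sums of the observed and ghost labels in $C_j$. Since $m_j=2a_j\omega_j$, we have $T=T_1+T_2+T_3$, where

$$T_1=\sum_j\omega_jt_j\big[(N_j+2a_j)\theta_j-S_j\big],\qquad T_2=\sum_j\omega_jt_j(S_j'-N_j'\theta_j),$$

$$T_3=\sum_j\omega_jt_j\big[(S_j-N_j\theta_j)-(S_j'-N_j'\theta_j)\big].$$

Given everything except the ghost labels, $T_2$ is centered. By Hoeffding's lemma it is sub-Gaussian with variance proxy $\sum_j\omega_j^2N_j'$.

Given the observations and the ghost covariates, the $t_j$ are constant and the $\theta_j$ are independent. The variable $(1+\theta_j)/2$ is Beta distributed with parameters $a_j+(N_j\pm S_j)/2$, so $\theta_j$ has mean $S_j/(N_j+2a_j)$. A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ (Marchal and Arbel, 2017). Hence $T_1$ is conditionally centered and sub-Gaussian with proxy $\sum_j\omega_j^2(N_j+2a_j)$.

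Integrating first over the ghost labels and then over $\theta$ gives

$$\mathsf E\exp\big(\lambda(T_1+T_2)-\lambda^2\hat W/2\big)\le1. \tag{6}$$

For $x\in C_j$ put $\omega(x)=\omega_j$ and $\phi_f(x,y)=\omega_jf_j(y-\theta_j)$. Both are zero elsewhere, and $|\phi_f|\le2\omega$. Then

$$T_3=\mathsf E_{f\sim\hat\Pi}\sum_i\big[\phi_f(X_i,Y_i)-\phi_f(X_i',Y_i')\big]. \tag{7}$$

Condition on $\theta$ and the unordered pairs, which fixes $\Pi$ and $\hat W$. For each fixed $f$, the sum in (7) is a Rademacher sum. Its squared coefficients total at most $8\sum_i[\omega(X_i)^2+\omega(X_i')^2]\le8\hat W$. The Donsker–Varadhan inequality and Fubini's theorem therefore give

$$\mathsf E\exp\big(\lambda T_3-\mathrm{KL}(\hat\Pi\,\|\,\Pi)-4\lambda^2\hat W\big)\le1.$$

Combine this with (6) by the Cauchy–Schwarz inequality. ∎

We record two facts for later use. Put

$$\Gamma=\sum_jm_ja_j^{-1/2},\qquad W=n\sum_jp_jm_j^2a_j^{-2},$$

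where $np_j=\mathsf EN_j$. We have $\mathsf E\theta_j^2=1/(2a_j+1)$ and $\mathsf E\theta_j^4\le3(\mathsf E\theta_j^2)^2$. Hölder's inequality then gives $\mathsf E|\theta_j|\ge1/(3\sqrt{a_j})$. Hence

$$\mathsf E\sum_jm_j|\theta_j|\ge\Gamma/3,\qquad\text{and}\qquad \mathsf E\hat W\le W\ \text{ if }a_j\le np_j\text{ for all }j. \tag{8}$$

### A.2 Proof of Theorem 1

Put $\gamma=r\gamma_n$ and $f_j=f(j)$. Limits refer to $\psi^\bullet(r)\to\infty$, which forces $D\to\infty$. We take $\psi_0$ large enough for each limiting statement that we use.

**The hard distributions.** Let $d_0=\lceil MH\rceil$ and $J_0=(d_0,2d_0]$. By (2) and (4), a large constant $M$ ensures that

$$\sum_{j>d_0}v_j\le u,\qquad \sum_{j\in J_0}v_j\asymp u,\qquad n\eta_n^2v_j\le\tfrac1{64}\quad(j>d_0).$$

We also have $\eta_ns_j\le1/2$ for $j>d_0$. In Example C this holds because $\eta_n=1/D$, and in Example S because $M$ is large.

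Below we choose a finite set $J_1\subset(2d_0,\infty)$ and random variables $(\theta_j)_{j\in J_1}$. Let $(\sigma_j)_{j\in J_0}$ be independent uniform signs, independent of $\theta$. Under $P$, the label of item $j$ has mean

$$\vartheta_j=\begin{cases}\sigma_j\eta_ns_j& j\in J_0,\\ \operatorname{sign}(\theta_j)\max\{|\theta_j|,\eta_ns_j\}& j\in J_1,\\ 1&\text{otherwise.}\end{cases}$$

Then $f^*(j)=\operatorname{sign}\vartheta_j$. With $\sum'$ running over $\{j:f(j)\ne f^*(j)\}$,

$$\mathcal E(f)={\sum}'m_j|\vartheta_j|,\qquad {\sum}'v_j\le V(f)\le{\sum}'v_j+\mathcal E(f)^2 .$$

In Example C the first inequality is an equality. In Example S both hold because $R_f$ is a sum of independent terms with nonnegative means.

Items outside $J_0\cup J_1$ contribute at most $\mathcal E(f)$ to $\sum'v_j$. The remaining items have $v_j\le m_j|\vartheta_j|/\eta_n$, so they contribute at most

$$\min\{u,\mathcal E(f)/\eta_n\}\le u^{1-\beta}(\mathcal E(f)/\eta_n)^\beta=\mathcal E(f)^\beta .$$

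Thus (1) holds with $B=3$.

**Part (ii).** This is Assouad's argument. For $\pm1$ variables with means $a$ and $b$, the KL divergence is at most $(a-b)^2/(1-b^2)$. Flipping $\sigma_j$ therefore changes the law of the sample by at most $\frac{16}3n\eta_n^2v_j\le\frac1{12}$ in KL divergence. By Pinsker's inequality the total variation distance is below $1/4$. So $f\sim\hat\Pi$ misclassifies item $j$ with probability at least $3/8$.

The variable $V_0=\sum_{J_0}v_j(1-t_j\sigma_j)/2$ is at most $V(\hat\Pi)$. It lies in $[0,\sum_{J_0}v_j]$ and has mean at least $\frac38\sum_{J_0}v_j$. It is therefore at least $\frac18\sum_{J_0}v_j\asymp u$ with probability at least $2/7$, which proves (ii).

Since $\mathcal E(\hat\Pi)\ge\eta_nV_0$, the choice $J_1=\emptyset$ also gives, for every $\rho$ and all large $n$,

$$\inf_{\hat\Pi}\sup_{P\in\mathcal P}\mathsf E\mathcal E(\hat\Pi)\gtrsim\eta_nu=\gamma_n. \tag{9}$$

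From now on sums run over $J_1$. Since $|\vartheta_j|\ge|\theta_j|$ and the signs agree,

$$T\ge\sum_jm_j|\theta_j|-2\mathcal E(\hat\Pi). \tag{10}$$

**Part (i), fixed priors.** Let $d=\lceil\gamma^{-q\rho}\rceil\asymp H\psi^{\rm fix}(r)$, so that $d/d_0\to\infty$. Take $J_1=(d,2d]$, and let the $\theta_j$ be independent uniform signs. By (4), $\Gamma_0=\sum m_j\asymp\gamma$ and $Q=\Gamma_0^2/\sum m_j^2\asymp d$.

Because $\Pi$ does not depend on $\theta$, the Donsker–Varadhan inequality gives

$$\lambda T\trianglelefteq_1\mathrm{KL}+\tfrac{\lambda^2}2\sum m_j^2 .$$

Take $\lambda=\Gamma_0/(2\sum m_j^2)$. If $\mathcal E(\hat\Pi)\le\Gamma_0/4$, then (10) gives $\lambda T-\frac{\lambda^2}2\sum m_j^2\ge Q/8$. So the event $\{\mathcal E(\hat\Pi)\le\Gamma_0/4,\ \mathrm{KL}\le Q/16\}$ has probability at most $e^{-Q/16}\to0$.

**Part (i), localized priors: parameters.** Since $\psi_0>1$, only $\rho\ge1/2$ can occur. Draw $\theta$ as in Lemma 2. We choose $J_1$ and the $a_j$ so that

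$$\frac{\min J_1}{d_0}\to\infty,\qquad 1\le a_j\le np_j,\qquad \Gamma\asymp\gamma,\qquad Q:=\frac{\Gamma^2}W\asymp H\psi^{\rm loc}(r). \tag{11}$$

*Case $\rho>1/2$.* Take $d=\lceil\gamma^{-q\rho}\rceil$, $J_1=(d,2d]$ and $a_j=1$. Then $d/d_0\asymp(D/r^q)^\rho\to\infty$. By (4), $m_j\asymp\gamma/d$ and $p_j\asymp\gamma^{2-q}/d$. Hence $\Gamma\asymp\gamma$, and (2) gives

$$np_j\gtrsim n\gamma_n^{2-q(1-\rho)}=D^{1-\rho}\to\infty,\qquad Q\asymp\frac{\gamma^{-q(2\rho-1)}}{n\gamma^2}=H\psi^{\rm loc}(r).$$

*Case $\rho=1/2$.* Put $\Lambda=\log D$, so that $r\le\Lambda^{3/2}$. Take

$$d=(\Lambda/\gamma)^{q/2},\qquad J_1=(dD^{-1/10},d],\qquad a_j=(d/j)^{4/q}\in[1,D^{2/5}].$$

Then $\min J_1\ge HD^{2/5}\Lambda^{-1/2}$ and $\sum1/j\asymp\Lambda$. By (4), $p_j\asymp j^{1-4/q}$ and $m_j\asymp j^{-1-2/q}$. Therefore

$$np_j\gtrsim n(\gamma/\Lambda)^{2-q/2}\ge D^{1/2}\Lambda^{-2},$$

which eventually exceeds $D^{2/5}$ by any constant factor. Also

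$$\Gamma\asymp\Lambda d^{-2/q}=\gamma,\qquad W\asymp n\Lambda d^{-8/q}=n\gamma^4/\Lambda^3 .$$

Hence $Q\asymp\Lambda^3/(n\gamma^2)=H\psi^{\rm loc}(r)$, which proves (11).

**Part (i), localized priors: conclusion.** Let $\mathbb P$ be the joint law of $(\sigma,\theta)$, the sample and the ghost sample. Let $\mathbb P_0$ be the same law, except that labels on $J_1$ have mean $\theta_j$ instead of $\vartheta_j$. Under both laws we regard $\Pi$ as the same function of $(\sigma,\theta)$ and, for a ghost prior, of the unordered pairs. The two label means differ only when $|\theta_j|<\eta_ns_j\le1/2$, and then by at most $\eta_ns_j$. Thus

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le2n\sum_jp_j\cdot\tfrac43\eta_n^2s_j^2\le3n\eta_n^2u=3H. \tag{12}$$

Lemma 2 applies under $\mathbb P_0$, conditionally on $\sigma$. In Example S each labelled item counts as one observation. This is allowed because the prior there does not depend on the data.

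Put $\lambda=\Gamma/(8000W)$, $c_1=1/256000$ and

$$E=\{\lambda T-\mathrm{KL}-5\lambda^2\hat W\ge c_1Q\}.$$

The lemma gives $\mathbb P_0(E)\le e^{-c_1Q/2}$. By (12) and data processing,

$$\mathbb P(E)\le\frac{3H+\log2}{c_1Q/2}\to0 .$$

The laws of $\theta$ and $\hat W$ are the same under $\mathbb P$ and $\mathbb P_0$. By (8), $\hat W\le100W$ with probability at least $0.99$. The variance of $\sum m_j|\theta_j|$ is at most $\sum m_j^2/a_j\lesssim\Gamma^2/\min J_1$. By (8) and Chebyshev's inequality, $\sum m_j|\theta_j|\ge\Gamma/4$ with probability tending to one.

Suppose these last two events hold and $\mathcal E(\hat\Pi)\le\Gamma/16$. Then $T\ge\Gamma/8$ by (10), so

$$\lambda T-5\lambda^2\hat W\ge\frac Q{64000}-\frac Q{128000}=2c_1Q .$$

Outside $E$ this forces $\mathrm{KL}>c_1Q$. The total failure probability is at most $0.01+o(1)$, and (11) completes the proof. ∎

### A.3 Proof of Lemma 3

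Write $P_n$ for the empirical measure. Let $\hat h$ be chosen, depending on the data, from $N$ fixed functions with values in $[-1,1]$. The proof of (3), with a uniform prior, gives

$$\mathsf E(P-P_n)\hat h\le\eta\,\mathsf EP\hat h^2+\frac{\log N}{n\eta}\qquad(0<\eta\le1). \tag{13}$$

For $[0,1]$-valued functions, apply this to $-\hat h$ with $\eta=1$ to get

$$\mathsf EP_n\hat h\le2\,\mathsf EP\hat h+\frac{\log N}n. \tag{14}$$

It follows that for any data-dependent $G\in\mathcal A_k$ with $\delta_k\ge\gamma_n^q/2$,

$$\mathsf EP_n\Delta_G^2\lesssim\delta_k,\qquad \mathsf EP_n\Delta_G\lesssim\delta_k^{1/q}. \tag{15}$$

Under (S) this is trivial. Under (C) use (14) and $\log|\mathcal A_k|\lesssim n\delta_k$, which holds because $n\gamma_n^{1+\rho}=D^{1-\rho}\ge1$.

Now take $K$ as in Section 4.1 with $r=1$, and put $\nu=\mathcal E-\hat{\mathcal E}$. For a data-dependent $f$, let $G_k\in\mathcal A_k$ be its cells and $g_k=g_{G_k}$. We split $\nu(f)$ along this chain.

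*Root.* We have $V(g_0)\le2u+2B\mathcal E(f)^\beta$ and $\eta_n\mathcal E(f)^\beta\le\gamma_n+\mathcal E(f)$. So (13) with $\eta=\eta_n/(4B)$ gives $\mathsf E\nu(g_0)\le\frac12\mathsf E\mathcal E(f)+O(\gamma_n)$.

*Links.* The function $\ell_{g_k}-\ell_{g_{k-1}}$ is determined by $G_k$ and bounded in absolute value by $\Delta_{G_{k-1}}$. Use (13) with the best $\eta$ under (C), and Hoeffding's maximal inequality under (S). Both give

$$\mathsf E[\nu(g_k)-\nu(g_{k-1})]\lesssim\sqrt{\delta_k^{1-\rho}/n}=2^{-k(1-\rho)/2}\gamma_n .$$

*Remainder.* We have $\nu(f)-\nu(g_K)\le(P+P_n)\Delta_{G_K}$, whose mean is $O(\gamma_n)$ by (15).

Summing gives $\mathsf E[\mathcal E(f)-2\hat{\mathcal E}(f)]\lesssim\gamma_n$. Finally, let $f$ approach the supremum defining $\xi$. ∎

### A.4 Proof of Theorem 4

Note that $\delta_K\in(\gamma^q/2,\gamma^q]$ and $2^K\asymp D/r^q$. The claim about the uniform prior follows from $\log|\mathcal A_K|\lesssim\gamma^{-q\rho}=H\psi^{\rm fix}(r)$.

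**Risk.** A Gibbs distribution on $N$ values at inverse temperature $\lambda$ has mean at most their minimum plus $(\log N)/\lambda$. The minimum of $L$ over the children of a cell $G$ is $L(G)$, and $L(\mathcal F)\le\sum_i\ell_{f^*}(Z_i)$. With (15) and (2) this gives

$$\mathsf E\hat{\mathcal E}(\hat\Pi)\le\sum_{k=0}^K\frac{\log|\mathcal A_k|}{n\lambda_k}+\mathsf EP_n\Delta_{G_K}\lesssim\gamma_n+\sum_{k=1}^K\frac{\gamma w_k}\Sigma+\gamma\lesssim\gamma .$$

Lemma 3 then gives $\mathsf E\mathcal E(\hat\Pi)\lesssim\gamma$.

**Second moment.** The same Gibbs inequality at level $0$ gives $\mathsf E\inf_{G_0}\hat{\mathcal E}\lesssim\gamma_n$. By Lemma 3, $\mathsf E\inf_{G_0}\mathcal E\lesssim\gamma_n$. Any $f,g\in G_0$ satisfy $V(f)\le2u+2V(g)$. So (1) and Jensen's inequality give

$$\mathsf E\sup_{f\in G_0}V(f)\lesssim u. \tag{16}$$

In particular $\mathsf EV(\hat\Pi)\lesssim u$.

**Information.** Let $\mathbf G=(G_0,\dots,G_K)$, and let $\mathbb Q$ be its law given the sample. Let $\mathbb Q_{-i}$ be its law when $Z_i$ is deleted and all parameters are kept. Since the $Z_i$ are independent,

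$$I(\hat\Pi)\le I(\mathbf G;Z^n)\le\sum_iI(\mathbf G;Z_i\mid Z_{-i})\le\sum_i\mathsf E\,\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q_{-i}). \tag{17}$$

Fix $i$, and let $b(G)$ be the decrease in $L(G)$ caused by deleting $Z_i$. It lies between the infimum and the supremum of $\ell_f(Z_i)$ over $G$. By the chain rule, $\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q_{-i})$ is the $\mathbb Q$-mean of

$$\sum_{k=0}^K\log\mathsf E_k\exp\big(\lambda_k[b(G_k)-\mathsf E_kb(G_k)]\big),$$

where $\mathsf E_k$ averages over $G_k$ given $G_{k-1}$ under $\mathbb Q$.

For $k\ge1$, the values $b(G_k)$ lie in an interval of length $\Delta_{G_{k-1}}(Z_i)$. By Hoeffding's lemma the $k$th term is at most $\lambda_k^2\Delta_{G_{k-1}}(Z_i)^2/8$.

For $k=0$ we have $\lambda_0\le1$ and $b\in[0,1]$, so the term is at most $\lambda_0^2$ times the variance of $b(G_0)$. Centering at $\ell_{f^*}(Z_i)$ bounds it by

$$2\eta_n^2\,\mathsf E_0\big[\Delta_{G_0}(Z_i)^2+R_{g_{G_0}}(Z_i)^2\big].$$

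Now sum over $i$ and apply (14), (15) and (16). Since $\delta_k^{1-2\rho}=u^{1-2\rho}w_k^3$, we obtain

$$I(\hat\Pi)\lesssim\eta_n^2(nu+H)+n\sum_{k=1}^K\lambda_k^2\delta_k\lesssim H+\frac{u^{1-2\rho}\Sigma^3}{n\gamma^2}=H\Big(1+\frac{\Sigma^3}{r^2}\Big).$$

Finally, $\Sigma^3$ is $O(1)$ for $\rho<1/2$, equals $K^3\lesssim1+\log^3D$ for $\rho=1/2$, and is $O((D/r^q)^{2\rho-1})$ for $\rho>1/2$. ∎

### A.5 Proofs for Section 5

**Proof of Proposition 8.** Use the localized construction of Appendix A.2, with expectations under $\mathbb P$. By (6), (12) and the Donsker–Varadhan inequality,

$$\mathsf E(T_1+T_2)\le\inf_{\lambda>0}\Big\{\frac{3H}\lambda+\frac{\lambda W}2\Big\}=\sqrt{6HW}=o(\Gamma).$$

For small $c$, (8) and (10) give $\mathsf ET\ge\Gamma/4$. Hence $\mathsf ET_3\ge\Gamma/8$ once $\psi_0$ is large.

By (7), $T_3$ is the posterior mean of $\sum_i\epsilon_i[\phi_f(Z_i^+)-\phi_f(Z_i^-)]$. Given $(\sigma,\theta)$ and the $i$th pair, the bracket is a function of the two losses. Its absolute value is at most $2\omega(X_i^+)+2\omega(X_i^-)$, a variable with second moment at most $4W/n$. By the Pinsker and Cauchy–Schwarz inequalities, the $i$th term has mean at most $\sqrt{8WI_i/n}$ given $(\sigma,\theta)$. So some $P$ has

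$$\frac1n\sum_i\sqrt{I_i}\gtrsim\frac\Gamma{\sqrt{nW}},$$

and (11) gives the claim. ∎

**Proof of Proposition 9.** We may discard items with $p_j=0$. Suppose $\Sigma=\sum_jp_j^{1/3}<\infty$, and put $\lambda_j=p_j^{-1/3}n^{-1/2}$. Draw the values $f(j)$ independently, with probability proportional to $e^{-\lambda_je_j}$, where $e_j$ is the resulting number of training errors at item $j$.

The posterior mean of the empirical risk exceeds the minimum by at most $\sum_j(\log2)/(n\lambda_j)\le\Sigma/\sqrt n$. Also

$$\mathsf E\sup_f\{\mathcal E(f)-\hat{\mathcal E}(f)\}\le\sum_j\sqrt{p_j/n}\le\Sigma/\sqrt n .$$

So the expected excess risk is at most $2\Sigma/\sqrt n$. The argument of (17) and Hoeffding's lemma give $I(\hat\Pi)\le n\sum_jp_j\lambda_j^2/8=\Sigma/8$.

Now suppose the series diverges. Its terms tend to zero, so there are finite sets $J$ with arbitrarily large $\Sigma=\sum_Jp_j^{1/3}$ and with $\max_Jp_j^{1/3}\le1/\Sigma$. Fix such a set. Apply Lemma 2 with $m_j=p_j$ and $a_j=n\Sigma p_j^{4/3}$, which lies in $[1,np_j]$ for large $n$. Then $\Gamma=\sqrt{\Sigma/n}$ and $W=1/(n\Sigma)$.

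Take the prior $\mathsf E_P\hat\Pi$, pass to expectations in the lemma, and optimize over $\lambda$. With (8) and (10) this gives

$$\frac{\sqrt\Sigma}3\le2\sqrt n\,\sup_P\mathsf E\mathcal E(\hat\Pi)+\sqrt{\frac{20\sup_PI(\hat\Pi)}\Sigma}$$

for all large $n$. Since $\Sigma$ is arbitrarily large, $\sqrt n\,\sup_P\mathsf E\mathcal E(\hat\Pi)$ and $\sup_PI(\hat\Pi)$ cannot both stay bounded. ∎
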